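# How Often Can a Better Channel Destabilize a Networked Control System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based stability tests for networked control compare an estimated packet success rate with one critical value. For general closed loop dynamics there may be several critical values, because stability can be lost and regained as the channel improves. We determine exactly which patterns occur. For a loop with $n$ states and $m$ inputs over a Bernoulli channel, the possible sets of mean-square stabilizing success rates are precisely the positivity sets of real polynomials of degree at most $D=mn-m(m-1)/2$. In particular there can be $n(n+1)/2$ critical rates, at arbitrarily prescribed locations, and no more. The proof constructs systems that are marginally stable over every channel and whose perturbations realize every pattern. As a consequence, the worst-case number of samples needed to decide stability for all but a fraction $\alpha$ of the channels, with confidence $1-\delta$, is of order $D^2\alpha^{-2}\log(1/\delta)$. This grows like $n^4$ when $m=n$, although only one scalar is unknown.

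## 1 Introduction

The classical results on estimation and control over lossy links are threshold results: the second moment of the state stays bounded when the packet success rate exceeds a critical value [1, 2]. Gatsis and Pappas [3] studied how to verify this from channel samples. They treat a loop whose state is reset by each delivered packet, and their sample bound depends on the distance to the single critical rate. For general closed loop dynamics they point out that the stability condition is not convex in the success rate, and they suggest checking it over a whole confidence interval.

This paper asks what such a test has to contend with. Which subsets of $[0,1]$ can be the set of stabilizing success rates of a loop of given size, and what does their shape cost in samples?

Earlier work supplies margins and examples. The packet dropping margin of Hu and Yan [4] locates the first loss of stability as a perfect channel degrades. Determinant conditions for the stability of one-parameter matrix families are standard in robust control [5, 6], and our upper bound uses that idea. Such conditions do not say how many roots of the determinant can be actual stability transitions. The closest constructions concern almost sure stability of randomly switched differential equations. Benaïm et al. [7] exhibit a transition in the switching rate. Lawley, Mattingly and Reed [8] obtain $k$ windows of instability in dimension $2k$ by placing planar examples on a block diagonal, which gives a count linear in the dimension. We are not aware of an earlier superlinear count for mean-square stability, or of a description of the possible stability sets.

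We first bound the number of critical rates by $D$ (Section 2). Our main result is that this degree bound is the only restriction, for every number of states and inputs (Theorem 1 in Section 3). The strategy resembles the bifurcation of limit cycles from a center [9]: we find a system that is marginally stable for all success rates at once, and perturb it. The work lies in finding such a system with $D+1$ independent perturbations. We then obtain the worst-case sample complexity up to absolute constants (Theorem 2 in Section 4). Section 5 gives a two-state loop that is stable when 30% of the packets arrive and unstable when 99% do.

## 2 Model-based Analysis of General Networked Loops

We study the general model of [3],

$$
x_{k+1}=\begin{cases}A_cx_k+w_k,&\gamma_k=1,\\ A_ox_k+w_k,&\gamma_k=0,\end{cases}\tag{1}
$$

with $x_k\in\mathbb R^n$. The packet indicators $\gamma_k$ are i.i.d. Bernoulli with success rate $q$. The noise is i.i.d., independent of the channel, with zero mean and positive definite covariance. Throughout we write

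$$p=1-q,\qquad t=q/p.$$

For $1\le m\le n$ we call $(A_o,A_c)$ an *$(n,m)$-pair* if $\operatorname{rank}(A_c-A_o)\le m$. Equivalently, $A_o=A$ and $A_c=A+BK$ for a plant with $m$ inputs, where the input is zero when the packet is lost.

On symmetric matrices define

$$L_q(X)=pA_oXA_o^T+qA_cXA_c^T,\qquad L_q^*(P)=pA_o^TPA_o+qA_c^TPA_c,$$

and let $r(q)$ be the spectral radius of $L_q$. We use two standard facts. System (1) is stable, meaning that its second moments stay bounded, if and only if $r(q)<1$ [10]. Also $r(q)$ is an eigenvalue of $L_q$, because $L_q$ preserves the positive semidefinite cone [11, Ch. 1].

The *stability set* is $S=\{q\in[0,1]:r(q)<1\}$. Its boundary points relative to $[0,1]$ are the *critical rates*. Put

$$\Phi(q)=\det(I-L_q),\qquad T_n=\frac{n(n+1)}2,\qquad D=D(n,m)=T_n-T_{n-m},$$

and let $\mathcal R_d$ denote the real polynomials in $q$ of degree at most $d$.

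**Proposition 1.** *An $(n,m)$-pair has $\Phi\in\mathcal R_D$ and at most $D$ critical rates. Moreover $S=\{q\in[0,1]:f(q)>0\}$ for some $f\in\mathcal R_D$.*

**Proof.** The operator $L_1-L_0$ vanishes on symmetric matrices whose range lies in $\ker(A_c-A_o)$. Its rank is therefore at most $D$, and so is the degree of $\Phi$.

If $S$ is empty take $f=-1$. Otherwise $\Phi\not\equiv0$, since $\Phi>0$ on $S$. At a critical rate $z$ we have $r(z)=1$, hence $\Phi(z)=0$. If $S$ lies on both sides of $z$, this root is at least double, and we put $\nu_z=2$. Otherwise put $\nu_z=1$. Then $f=\pm\prod_z(q-z)^{\nu_z}$, with the appropriate sign, has positivity set $S$ and degree at most $\deg\Phi$. ∎

A root of $\Phi$ need not be a critical rate, as it may come from an eigenvalue other than the dominant one. Two questions remain:

- **Stability sets:** which of the sets allowed by Proposition 1 occur?
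- **Sample complexity:** how many channel samples does the worst pair of a given size require?

## 3 Stability Sets of Networked Control Systems

Call a pair *marginal* if, for every $q\in[0,1]$, we have $r(q)=1$ and the eigenvalue $1$ of $L_q$ is algebraically simple. For such a pair choose nonzero symmetric matrices $X(q)$ and $P(q)$, with entries rational in $q$, such that $L_q(X)=X$ and $L_q^*(P)=P$. For a linear space $\mathcal P$ of pairs, let $\mathcal T(\mathcal P)$ be the space of functions

$$q\mapsto p\operatorname{Tr}(P\Delta_oXA_o^T)+q\operatorname{Tr}(P\Delta_cXA_c^T),\qquad(\Delta_o,\Delta_c)\in\mathcal P.\tag{2}$$

The first lemma reduces the problem to counting the dimension of this space.

**Lemma 1.** *Let $\mathcal P$ be a linear space of $(n,m)$-pairs containing a given marginal pair.*

1. *There is a nonzero rational function $\omega$, not depending on $\mathcal P$, such that $\mathcal T(\mathcal P)\subseteq\omega\mathcal R_D$.*
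2. *If $\dim\mathcal T(\mathcal P)\ge D+1$, then for every $f\in\mathcal R_D$ some pair in $\mathcal P$ satisfies $\operatorname{sign}(1-r(q))=\operatorname{sign}f(q)$ on $[0,1]$.*

**Proof.** By simplicity, the adjugate of $I-L_q$ is the rank one operator $Y\mapsto\chi(q)\operatorname{Tr}(PY)X$, where $\chi$ is rational and nonzero. By Jacobi's formula, the differential of the map $(A_o,A_c)\mapsto\Phi$ from $\mathcal P$ to $\mathcal R_D$ is $-2\chi$ times (2). This proves part 1 with $\omega=1/\chi$.

In part 2 the differential is onto, and $\Phi\equiv0$ at the marginal pair. By the implicit function theorem, for small $\epsilon>0$ there are pairs in $\mathcal P$ with $\Phi=\epsilon f$, and they tend to the marginal pair as $\epsilon\to0$.

By compactness of $[0,1]$, for small $\epsilon$ and all $q$ the perturbed $L_q$ has exactly one eigenvalue in a fixed small disc around $1$. Its spectral radius is an eigenvalue close to $1$, so it is this eigenvalue. Thus $\Phi=(1-r)\prod_j(1-\lambda_j)$, where $\lambda_j$ are the remaining eigenvalues. At the marginal pair the product is positive on $[0,1]$, because the $\lambda_j$ lie in the closed unit disc, differ from $1$, and are closed under conjugation. It stays positive for small $\epsilon$. ∎

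Pairs of orthogonal matrices have $r\equiv1$, but there $X=P=I$ and the functions (2) are affine. We need marginal pairs of another kind.

### 3.1 Systems That Are Marginal over Every Channel

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Choose $\sigma\in\{1,-1\}$ and, for $2\le k\le m$, numbers with $c_k^2+s_k^2=1$ and $s_k\ne0$. The *ladder* of length $m$ and sign $\sigma$ is the $(m+1,m)$-pair

$$
\begin{aligned}
&A_oe_0=A_ce_0=-e_1,\qquad A_oe_1=e_0,\qquad A_ce_m=\sigma e_m,\\
&A_ce_{k-1}=-c_ke_{k-1}+s_ke_k,\qquad A_oe_k=s_ke_{k-1}+c_ke_k\qquad(2\le k\le m).
\end{aligned}\tag{3}
$$

Delivered packets move the state up the ladder and lost packets move it down.

Negating both matrices and replacing $e_0$ by $-e_0$ turns a ladder into one of the opposite sign. This changes $X$ and $P$ only in the signs of some entries, so we may choose $\sigma$ as convenient.

For $\sigma=1$ define $\ell_0=-1$, $\ell_1=1$ and $\ell_k=\ell_{k-1}(1+c_k)/s_k$. All entries of $\ell$ are nonzero, and (3) gives

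$$A_c^T\ell=\ell,\qquad A_o^T\ell=\ell-2e_1.\tag{4}$$

**Lemma 2.** *Every ladder is marginal, with $X=\operatorname{diag}(q,t,t^2,\dots,t^m)$. One can choose $P$ finite at $q=1$ and with $P_{mm}\equiv1$.*

**Proof.** Take $\sigma=1$ and let $E_k=e_ke_k^T$. For $1\le k\le m$, the vectors $A_ce_{k-1}$ and $A_oe_k$ are an orthonormal basis of $\operatorname{span}(e_{k-1},e_k)$. Both enter $L_q(X)$ with weight $qt^{k-1}=pt^k$, where for $k=1$ we combine the two equal columns $A_oe_0=A_ce_0$. Hence

$$L_q(X)=\sum_{k=1}^mqt^{k-1}(E_{k-1}+E_k)+qt^mE_m=X.$$

*The endpoints.* The matrix $A_c$ is triangular with eigenvalues $0,-c_2,\dots,-c_m,1$. The matrix $A_o$ is block triangular with eigenvalues $i,-i,c_2,\dots,c_m$. The eigenvalues of $L_1$ and $L_0$ are the products over unordered pairs from these lists, with repetition allowed. Since $|c_k|<1$, marginality holds at $q=1$ and $q=0$.

*No common invariant subspace.* Let $U\ne0$ be invariant under $A_o^T$ and $A_c^T$. Then $L_q^*$ preserves the space of symmetric matrices with range in $U$. For $0<q<1$ it also preserves the functional $\operatorname{Tr}(X\,\cdot)$, which is nonzero on that space because $X\succ0$. So this restriction of $L_q^*$ has eigenvalue $1$, and by continuity the same holds at $q=1$. By the list of eigenvalues of $A_c$, this forces $\ell\in U$. Now (4) gives $e_1\in U$, and applying $A_c^T$ gives $e_0\in U$. Applying $A_o^T$ repeatedly gives $e_2,\dots,e_m\in U$, since $s_k\neq0$. Thus $U=\mathbb R^{m+1}$.

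*The interior.* For $0<q<1$ the map $L_q$ is order preserving and fixes $X\succ0$, so its powers are bounded. Hence $r(q)=1$ and the eigenvalue $1$ is semisimple. Let $Y$ be any fixed point, and choose $\lambda$ so that $Y-\lambda X$ is positive semidefinite and singular. The kernel of this fixed point is invariant under $A_o^T$ and $A_c^T$, so $Y=\lambda X$. The eigenvalue is therefore simple.

Finally, simplicity at $q=1$ lets us choose $P$ finite and nonzero there. Then $P(1)$ is a multiple of $\ell\ell^T$, and we may divide by $P_{mm}$. ∎

We will distinguish perturbations by their poles at $q=1$. The next lemma produces these poles.

**Lemma 3.** *Let $M=pA_o+qA_c$ for a ladder of sign $1$. Let $g$ be a vector of rational functions, finite at $q=1$, with $g_m(1)\ne0$. Then $h=(I-M^T)^{-1}g$ satisfies*

$$h_1=\frac{g_0}2+\frac1{2q}\sum_{k=1}^m\ell_kt^kg_k,\qquad h_0=g_0-h_1,\tag{5}$$

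*and every entry of $h$ has a pole of order exactly $m$ at $q=1$.*

**Proof.** The matrix $I-M$ is invertible at $q=0$, so $h$ is a well defined rational vector. Let $v=(q,\ell_1t,\dots,\ell_mt^m)^T$. For $k\ge2$, the relations $s_k\ell_k=(1+c_k)\ell_{k-1}$ and $(1-c_k)\ell_k=s_k\ell_{k-1}$ give

$$qv_{k-1}(I-A_c)e_{k-1}+pv_k(I-A_o)e_k=0.$$

Also $(I-A_c)e_m=0$. The remaining terms give

$$(I-M)v=q(e_0+e_1)+q(e_1-e_0)=2qe_1.$$

Hence $2qh_1=v^Tg$, which is the first identity. The second follows from $(I-M)e_0=e_0+e_1$.

By (5), $h_1$ has a pole of order exactly $m\ge1$. Since $g$ is finite at $q=1$, the leading Laurent coefficient of the vector $h$ lies in $\ker(I-A_c^T)$. It is therefore a nonzero multiple of $\ell$. As $\ell$ has no zero entry, all entries of $h$ have the same pole order. ∎

### 3.2 Counting Independent Perturbations

Let $\mathcal P_m$ be the space of pairs whose two matrices agree outside columns $1,\dots,m$. For a ladder define

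$$V=\operatorname{span}\{t^kP_{jk}:\ 0\le k\le m,\ j\text{ arbitrary}\}.\tag{6}$$

Adding a vector $y$ to column $k$ of $A_o$ contributes $pX_{kk}\,y^TPA_oe_k$ to (2). Adding it to column $k$ of $A_c$ contributes $qX_{kk}\,y^TPA_ce_k$. By (3), the following functions are obtained.

- Column $1$ of $A_o$ gives $qP_{j0}$.
- For $2\le k\le m$, a combination of column $k-1$ of $A_c$ and column $k$ of $A_o$ gives $qt^{k-1}P_{j,k-1}$.
- Column $m$ of $A_c$ gives $qt^mP_{jm}$.
- Column $0$ of $A_o$ alone, a perturbation outside $\mathcal P_m$, gives $qpP_{1m}$.

Therefore

$$qV\subseteq\mathcal T(\mathcal P_m),\qquad q\,(V+\mathbb R\,pP_{1m})\subseteq\mathcal T(\text{all pairs}).\tag{7}$$

The key step is that both spaces can be as large as Lemma 1 allows. Note that $D(m+1,m)=T_{m+1}-1$ and $D(m+1,m+1)=T_{m+1}$.

**Lemma 4.** *For every $m\ge1$ and either sign there is a ladder with*

$$\dim(V+\mathbb R\,pP_{1m})\ge T_{m+1}+1.\tag{8}$$

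*In particular $\dim V\ge T_{m+1}$.*

**Proof.** We use induction on $m$. At each length it suffices to treat $\sigma=1$.

For $m=1$ we have $P_{00}=P_{11}=1$ and $P_{10}=-q/(2-q)$. The four functions $1$, $P_{10}$, $t$ and $p$ are independent, which proves (8).

Now take a ladder $(A_o,A_c)$ of length $m$ and sign $-1$ that satisfies (8), and write $T=T_{m+1}$. We will attach one more rung with a weak coupling. The *degree* of a rational function means the degree of its numerator minus that of its denominator, so $\deg t=0$.

*Step 1: the entry $P_{1m}$ has maximal degree.* By (7), (8) and part 1 of Lemma 1, we have $qV=\omega\mathcal R_{T-1}$, while $qpP_{1m}$ belongs to $\omega\mathcal R_T$ and not to $qV$. So $pP_{1m}$ has larger degree than every element of $V$. Setting $\eta=\deg P_{1m}$, we conclude that all entries of $P$ and all elements of $V$ have degree at most $\eta$. Also $\eta\ge0$, since $P_{mm}=1$.

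*Step 2: the weak coupling limit.* For small $s>0$ let $c=\sqrt{1-s^2}$ and $A_s=A_c+(1-c)e_me_m^T$. The pair

$$\hat A_o=\begin{bmatrix}A_o&se_m\\0&c\end{bmatrix},\qquad\hat A_c=\begin{bmatrix}A_s&0\\se_m^T&1\end{bmatrix}$$

is a ladder of length $m+1$ and sign $1$. Write a fixed point of its adjoint operator as

$$\hat P=\begin{bmatrix}Z&sh\\sh^T&\kappa\end{bmatrix}.$$

Divide the off-diagonal block of the fixed point equation by $s$, and the last diagonal entry by $ps^2$. The equation becomes

$$
\begin{aligned}
Z&=pA_o^TZA_o+qA_s^TZA_s+qs^2\big(A_s^The_m^T+e_mh^TA_s+\kappa e_me_m^T\big),\\
h&=pA_o^T(Ze_m+ch)+q(A_s^Th+\kappa e_m),\\
\kappa&=Z_{mm}+2ch_m.
\end{aligned}\tag{9}
$$

The coefficients of this linear system are continuous at $s=0$. There the first equation makes $Z$ a multiple of $P$. Taking $Z=P$ and eliminating $\kappa$ gives

$$(I-M^T)h=g,\qquad M=pA_o+q(A_c+2e_me_m^T),\qquad g=pA_o^TPe_m+qe_m.\tag{10}$$

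The matrix $M$ belongs to our length $m$ ladder with its sign changed to $1$. Moreover $g$ is finite at $q=1$ and $g_m(1)=1$. So Lemma 3 applies to (10).

For all but finitely many $q\in(0,1)$, the solution space of (9) at $s=0$ is thus a line. For $s>0$ it is a line by Lemma 2. Any limit of unit solutions solves the limiting system, so these lines converge. We normalize by $Z_{mm}=1$. This multiplies all entries of $\hat P$ by one rational function and does not affect the dimension in (8). Then, pointwise in $q$ as $s\to0$, $Z$ tends to $P$ and $h$ tends to the solution of (10).

*Step 3: independence in the limit.* Since $A_oe_0=-e_1$, we have $g_0=-pP_{1m}$, which has degree $\eta+1$. Every $g_k$ has degree at most $\eta+1$. By (5), both $h_0$ and $h_1$ then have degree exactly $\eta+1$.

The space in (8) for the longer ladder contains the functions $t^kZ_{jk}$ and $t^kh_k$ for $0\le j,k\le m$, together with $t^{m+1}h_m$ and $ph_1$. Their limits are as follows.

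| Limit | Pole order at $q=1$ | Degree |
|---|---|---|
| $T$ generators forming a basis of $V$ | at most $m$ | at most $\eta$ |
| $h_0$ | $m$ | $\eta+1$ |
| $ph_1$ | $m-1$ | $\eta+2$ |
| $t^kh_k$, $1\le k\le m$ | $m+k$ | not needed |
| $t^{m+1}h_m$ | $2m+1$ | not needed |

In a vanishing linear combination, the distinct pole orders eliminate the last two rows. The degrees then eliminate $ph_1$ and $h_0$. So these $T+m+3=T_{m+2}+1$ limits are independent.

Choose that many values of $q$, outside the finite exceptional set, at which the limits have a nonsingular evaluation matrix. The matrix stays nonsingular for small $s>0$. This proves (8) for length $m+1$. ∎

### 3.3 Loops with Any Number of Inputs

It remains to add states without increasing the rank of $A_c-A_o$. We index coordinates by $0,\dots,n-1$.

**Lemma 5.** *For all $n>m\ge1$, the space $\mathcal P_m$ in dimension $n$ contains a marginal pair with $\dim\mathcal T(\mathcal P_m)\ge D(n,m)+1$.*

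**Proof.** Start from a ladder of length $m$ and sign $1$ given by Lemma 4, with matrices $X$, $P$ and $M=pA_o+qA_c$. Append basis vectors $e_i$, $m<i<n$, one at a time, by setting

$$A_oe_i=A_ce_i=\mu_ie_i+e_m,\qquad0<\mu_i<1.$$

The second moment operator of the extended pair is block triangular. Its diagonal blocks are the operator $L_q$ of the ladder, the matrices $\mu_iM$, and the scalars $\mu_i\mu_j$. For the ladder and $0<q<1$,

$$X-MXM^T=pq(A_c-A_o)X(A_c-A_o)^T\succeq0.$$

So $M$ has spectral radius at most $1$, and by continuity this holds on $[0,1]$. Hence the extended pair is marginal, with fixed point $X\oplus0$.

Its adjoint fixed point $\hat P$ extends $P$. It is finite at $q=1$, because the other diagonal blocks have spectral radius less than $1$ there. Appending a state leaves the earlier entries of $\hat P$ unchanged. Define $V$ by (6) with $\hat P$ in place of $P$. The derivation of $qV\subseteq\mathcal T(\mathcal P_m)$ applies without change, and every element of $V$ has a pole of order at most $m$ at $q=1$.

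When a state $e_i$ with multiplier $\mu$ is appended, the fixed point equation gives

$$(\hat P_{i0},\dots,\hat P_{im})^T=h^\mu,\qquad h^\mu=(I-\mu M^T)^{-1}M^TPe_m.$$

Thus $V$ acquires the functions $t^kh_k^\mu$ for $1\le k\le m$. At $\mu=1$, Lemma 3 applies with $g=M^TPe_m$, for which $g_m(1)=1$. These functions then have pole orders $m+1,\dots,2m$, so they are independent modulo the previous $V$. By evaluation at finitely many points, as in Lemma 4, they remain so for $\mu<1$ close to $1$.

Each new state therefore adds at least $m$ dimensions. The total is at least $T_{m+1}+m(n-m-1)=D(n,m)+1$. ∎

We can now prove the main result.

**Theorem 1 (Classification of Stability Sets).** *Let $1\le m\le n$ and $D=mn-m(m-1)/2$. A set $S\subseteq[0,1]$ is the stability set of an $(n,m)$-pair if and only if*

$$S=\{q\in[0,1]:f(q)>0\}$$

*for a real polynomial $f$ of degree at most $D$. Given $f$, the pair can be chosen so that $1-r(q)$ and $f(q)$ have the same sign throughout $[0,1]$.*

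**Proof.** Necessity is Proposition 1. For sufficiency we verify the hypothesis of part 2 of Lemma 1.

If $m<n$, use Lemma 5. If $m=n\ge2$, take the space of all pairs and the ladder of length $n-1$ from Lemma 4. By (7) and (8), $\dim\mathcal T\ge T_n+1$. If $m=n=1$, take $A_o=A_c=1$, for which the functions (2) include $p$ and $q$. ∎

Any $D$ distinct points of $(0,1)$ can therefore be the critical rates, with stability alternating between them. The maximum is $n$ for one input, $2n-1$ for two inputs, and $n(n+1)/2$ for $n$ inputs. The largest possible number of components of $S$ is $\lfloor D/2\rfloor+1$.

These counts are not confined to exceptional systems, since a strict alternation of signs survives every small change of $A$, $B$ and $K$. Moreover, if $f(0)<0<f(1)$, then $A_o$ is unstable and $A_c$ is stable. Knowing that a controller stabilizes an unstable plant over a perfect link thus only fixes the signs at the two endpoints.

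## 4 Sample Complexity of Verifying General Loops

Suppose now that the pair is known, $q$ is unknown, and $N$ channel samples are available. Algorithm 1 implements the interval test outlined in [3]. Its first step is exact, because every critical rate is a root of $\Phi$ and no root belongs to $S$.

**Algorithm 1: Stability test for a general pair**

1. If $\Phi\equiv0$, set $S=\emptyset$. Otherwise remove the roots of $\Phi$ from $[0,1]$, and find $S$ by evaluating $r$ once in each remaining interval.
2. Compute the sample mean $\hat q_N$ and $\epsilon=\sqrt{\log(2/\delta)/(2N)}$. Put $J=[\hat q_N-\epsilon,\hat q_N+\epsilon]\cap[0,1]$.
3. Return 'Stable' if $J\subseteq S$, 'Unstable' if $J\cap S=\emptyset$, and 'Undetermined' otherwise.

Call a possibly randomized test with these three outputs *safe* if, for every $q$, it gives a wrong verdict with probability at most $\delta$. It *resolves* $q$ if it gives the correct verdict at $q$ with probability at least $1-\delta$.

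**Theorem 2 (Worst-Case Sample Complexity).** *Let $0<\delta\le1/8$ and $0<\alpha\le1/4$.*

1. *For every $(n,m)$-pair, Algorithm 1 is safe. It resolves all $q$ outside a set of Lebesgue measure at most $\alpha$ if*
$$N\ge\frac{8D^2}{\alpha^2}\log\frac2\delta.$$
2. *There is an $(n,m)$-pair for which every safe test leaves a set of measure at least $2\alpha$ unresolved if*
$$N<\frac{3D^2}{64\alpha^2}\log\frac1{4\delta}.$$

**Proof.** *Part 1.* By Hoeffding's inequality, $|\hat q_N-q|\le\epsilon$ with probability at least $1-\delta$. On this event $q\in J$, so no wrong verdict is given. The correct verdict is given if $q$ is also farther than $2\epsilon$ from every critical rate. The remaining values of $q$ have measure at most $4D\epsilon\le\alpha$.

*Part 2.* By Theorem 1 there is a pair whose stability alternates exactly at the points

$$z_j=\frac14+\frac{2j-1}{4D},\qquad j=1,\dots,D.$$

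Let $0<|q-z_j|\le\alpha/D$ and put $q'=2z_j-q$. Both rates lie in $[1/4,3/4]$, and exactly one is stabilizing. The Bernoulli divergence satisfies

$$\mathrm{KL}(q\|q')\le\frac{(q-q')^2}{q'(1-q')}\le\frac{64\alpha^2}{3D^2}.$$

Let $E$ be the event that the test returns the verdict that is correct for $q$. If the test is safe and resolves $q$, the Bretagnolle–Huber inequality [12, Thm. 14.2] gives

$$2\delta\ge\mathbb P_q(E^c)+\mathbb P_{q'}(E)\ge\tfrac12e^{-N\,\mathrm{KL}(q\|q')}.$$

This contradicts the bound on $N$. So all such $q$ are unresolved, and they form a set of measure $2\alpha$. ∎

For the reset model of [3] there is at most one critical rate, and the corresponding sample size does not depend on $n$. For general loops it is of order $m^2n^2\alpha^{-2}\log(1/\delta)$. Taking $\alpha=1/4$ gives a loop for which almost every channel in $[1/4,3/4]$ requires at least $\frac34D^2\log(1/(4\delta))$ samples.

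## 5 Numerical Example

Three critical rates, the maximum for two states, already occur with simple matrices. Let

$$A_c=0.9\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad A_o=1.1\begin{bmatrix}1&0\\1&0\end{bmatrix}.$$

The closed loop has spectral radius $0.9$ and the open loop has spectral radius $1.1$. Put $u=0.81q$. Since $L_0$ has rank one, the matrix determinant lemma gives

$$\Phi(q)=(1-u)^3\Big[1-1.21p\sum_{k\ge0}(k-1)^2u^k\Big]=(1-u)^3-1.21p(1-3u+4u^2).$$

Replacing $L_q$ by $L_q/\lambda$ with $\lambda\ge1$ can only increase the bracket. So $\Phi(q)>0$ excludes every eigenvalue $\lambda\ge1$, and the loop is stable exactly when $\Phi(q)>0$.

| $q$ | 0 | 0.3 | 0.5 | 0.99 | 1 |
|---|---|---|---|---|---|
| $\Phi(q)$ | −0.21 | 0.0042 | −0.056 | −0.0063 | 0.0069 |
| Stable | no | yes | no | no | yes |

To three decimals, $S=(0.237,0.336)\cup(0.995,1]$. A stability certificate obtained at $q=0.3$ fails when the link is improved to $q=0.99$.

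## 6 Discussion

Theorem 1 prescribes the sign of $1-r$ and not its size. Our construction is perturbative, and we give no lower bound on the margins it produces. Some loss of margin is unavoidable, as the log-convexity argument of Kingman [13] shows.

**Proposition 2.** *If $0<a<b<1$ and $r(a),r(b)\le1$, then*

$$r(q)\le\cos^{-2}\big(\arcsin\sqrt b-\arcsin\sqrt a\big)\qquad\text{for }a\le q\le b.$$

**Proof.** For some $\lambda\in[0,1]$, the weights $a^\lambda b^{1-\lambda}$ and $(1-a)^\lambda(1-b)^{1-\lambda}$ equal $\zeta(\lambda)q$ and $\zeta(\lambda)p$, where $\zeta(\lambda)$ is their sum. We have $r(q)=\lim_j(\operatorname{Tr}L_q^j(I))^{1/j}$, and this trace is a homogeneous polynomial in $(p,q)$ with nonnegative coefficients. Hölder's inequality gives $\zeta(\lambda)r(q)\le r(a)^\lambda r(b)^{1-\lambda}\le1$.

The function $\zeta$ is log-convex with $\zeta(0)=\zeta(1)=1$, so $\zeta(\lambda)\ge\zeta(1/2)^2$. Finally $\zeta(1/2)=\cos(\arcsin\sqrt b-\arcsin\sqrt a)$. ∎

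Among $k\ge2$ interior gaps of $S$, one therefore has $r\le\cos^{-2}(\pi/(2k))=1+O(k^{-2})$ throughout, in any dimension.

Our results concern an arbitrary fixed controller, and particular designs can avoid the phenomenon. If $P\succ0$ satisfies $L_{q_0}^*(P)\prec P$ and $A_c^TPA_c\preceq A_o^TPA_o$, then the same $P$ certifies stability for all $q\ge q_0$. Without such structure, a lower confidence bound on the success rate does not certify stability.

## 7 Conclusions

We characterized the sets of packet success rates over which a loop with $n$ states and $m$ inputs can be mean-square stable. They are the positivity sets of polynomials of degree at most $mn-m(m-1)/2$, and the square of this number governs the worst-case sample complexity of verifying stability. Open directions include the largest margins compatible with the maximal number of critical rates, and the corresponding classification for several independent links.

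## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[2] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[3] K. Gatsis and G. J. Pappas, "Statistical learning for analysis of networked control systems over unknown channels," arXiv:1911.03422, 2019.

[4] S. Hu and W.-Y. Yan, "Stability robustness of networked control systems with respect to packet loss," *Automatica*, vol. 43, 2007.

[5] M. Fu and B. R. Barmish, "Maximal unidirectional perturbation bounds for stability of polynomials and matrices," *Systems & Control Letters*, vol. 11, 1988.

[6] L. Saydy, A. L. Tits, and E. H. Abed, "Guardian maps and the generalized stability of parametrized families of matrices and polynomials," *Math. Control Signals Systems*, vol. 3, 1990.

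[7] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "On the stability of planar randomly switched systems," *Ann. Appl. Probab.*, vol. 24, 2014. arXiv:1204.1921.

[8] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs," *Commun. Math. Sci.*, vol. 12, 2014. arXiv:1310.2525.

[9] N. N. Bautin, "On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type," *Mat. Sbornik*, vol. 30, 1952.

[10] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[13] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.
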